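# A LOWER BOUND FOR THE START SYSTEM OF A HOMOTOPY METHOD FOR MULTIOBJECTIVE OPTIMIZATION PROBLEMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combined homotopy method of Zhang, Zhang and Liu uses a normal cone condition to make its start system uniquely solvable. We show that no choice of inner product and initial point can secure this uniqueness in general. For all integers $d\ge2$ and $r\ge0$ we construct affine equilibrium constraints with one leader's variable and $m=11d+2r+7$ follower's variables. They satisfy all the other assumptions of the method, and their smoothed feasible sets are arcs. Yet every convex polynomial of degree at most $d$ has at least $2^r$ local minimizers on each of these arcs. For $d=2$, the start system therefore has at least $2^{(m-29)/2}$ solutions for every inner product and every initial point.

*2020 Mathematics Subject Classification.* Primary: 90C33; Secondary: 90C29, 65H20.

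*Key words and phrases.* Homotopy method, Normal cone condition, Equilibrium constraints, Start system, Lower bound.

## 1. Introduction

Let $f,g,F,G$ be smooth vector functions of $(x,y)\in\mathbb R^n\times\mathbb R^m$. We consider the multiobjective problem

$$
\min\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad y\in S(x),\tag{1}
$$

where $S(x)$ is the solution set of the variational inequality for $F(x,\cdot)$ on $\{y:G(x,y)\le0\}$. Its feasible set is denoted by $E$.

Zhang, Zhang and Liu [12] replace the equilibrium constraint by smooth equations $h(\theta,t)=0$ in $\theta=(x,y,u)$, where $u$ is the follower's multiplier. They then follow a homotopy path from $t=1$ to $t=0$. At $t=1$ their homotopy reduces to the *start system*

$$
Q(\theta-\theta^{(0)})+\nabla_\theta h(\theta,1)\beta=0,\qquad h(\theta,1)=0,\qquad g(\theta)<0,\tag{2}
$$

with $Q=I$ and $u\ge0$. Their convergence proof needs $\theta^{(0)}$ to be the only solution, and the normal cone condition guarantees this. They close by asking for weaker assumptions that are easy to verify.

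The normal cone condition depends on the coordinates. An affine change of variables turns $I$ into an arbitrary positive definite $Q$. More generally, the first term of (2) may be replaced by the gradient of another convex function. It is natural to hope that some such choice makes (2) uniquely solvable when the constraints are regular and the feasible set is contractible. We show that this hope fails by an exponential margin for convex polynomials, even when the constraints are affine and the degree is proportional to $m$.

In 1998, Feng, Lin and Yu [2] used the normal cone condition for nonconvex programming. In 2008, Song and Yao [10] treated general multiobjective programs by the combined homotopy method. In 2026, Ogunleye et al. [9] imposed the condition at a single reference point only. They observed that it fails on a circle. That obstruction holds in all coordinates, but it is topological and forces only two solutions.

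There is related work on complementarity constraints. In 1980, Murty [8] constructed parametric linear programs with exponentially many pieces. A large number of pieces is not enough for our purpose, because the parameter can still be monotone along the solution curve. In 2009, Jongen, Rückmann and Shikhman [4] introduced a Mangasarian–Fromovitz type rank condition and a strong version of it, which Dorsch et al. [1] studied further in 2014. For the affine constraints considered here with $n=1$, the strong version supplies a linear function without critical points. Our examples satisfy the first condition, and they must defeat all convex polynomials of a given degree at once.

The construction borrows three known devices:

- iterated folding, which creates exponentially many oscillations (see [11]);
- the passage from absolute values to linear complementarity (see [3]);
- the orthogonality of parity to polynomials of lower degree, familiar from the theory of perceptrons [6].

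We combine them in a feedback equation. Its solution curve has corners whose positions have degree two in certain binary digits, while their averaged tangents have high degree.

Section 2 fixes the assumptions, and Section 3 gives the construction. Section 4 proves the lower bounds. Section 5 applies them to the start system and shows that, under the same rank condition, monotone affine followers behave differently. Section 6 concludes.

## 2. Preparation

Throughout, $g$ is affine and

$$
F(x,y)=Nx+My+F_0,\qquad G(x,y)=-Ky,\qquad K>0.
$$

Thus $y\in S(x)$ means $y\ge0$, $F\ge0$ and $y^TF=0$. With $U=\operatorname{diag}(u)$ and $e=(1,\dots,1)^T$, the smoothing of [12] is

$$
h(\theta,t)=\begin{pmatrix}F(x,y)-Ku\\ te-KUy\end{pmatrix}.
$$

Put

$$
\Omega_2(t)=\{\theta: y\ge0,\ u\ge0,\ g\le0,\ h(\theta,t)=0\},\qquad \Omega_1(t)=\Omega_2(t)\cap\{g<0\}.
$$

After elimination of $u=F/K$, the equations read $y_iF_i=t$. In particular $\Omega_2(0)$ is a copy of $E$.

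**Assumption 1** (from [12]).

(A1) Each $G_i(x,\cdot)$ is convex.

(A2) The matrix $\nabla_yF+\sum_i(\nabla^2_{yy}G_i+\nabla_yG_i\nabla_yG_i^T)$, here $M+K^2I$, is positive definite.

(A3) For $t\in(0,1]$ and $\theta\in\Omega_2(t)$, the columns of $\nabla_\theta h$ and the gradients of the active $g_i$ are linearly independent.

(A4) For $t\in[0,1]$, the set $\Omega_1(t)$ is nonempty, bounded and connected.

(A5) For $\theta\in\Omega_2(1)$, no other point of $\Omega_2(1)$ has the form $\theta+\sum_{g_i(\theta)=0}\alpha_i\nabla g_i(\theta)+\nabla_\theta h(\theta,1)\beta$ with $\alpha\ge0$.

Here (A5) is the normal cone condition at $t=1$, the level at which [12] uses it. Condition (A1) is automatic, and (A2) holds for large $K$. Our examples also satisfy a rank condition that does not deteriorate as $t\to0$.

**Assumption 2.**

(R) For every $\nu\in[0,1]^m$, the vectors $\nu_i\nabla F_i+(1-\nu_i)\nabla y_i$, $i=1,\dots,m$, are linearly independent in $\mathbb R^{n+m}$.

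This is the Mangasarian–Fromovitz type condition of [4] for the homogeneous system at the origin.

A point of $E$ with $g<0$ is *C-stationary* for a function $P(x,y)$ if

$$
\nabla P=\sum_i\beta_i\big(\nu_i\nabla F_i+(1-\nu_i)\nabla y_i\big)\tag{3}
$$

for some $\beta\in\mathbb R^m$ and $\nu\in[0,1]^m$, where $\nu_i=1$ if $y_i>0$ and $\nu_i=0$ if $F_i>0$.

**Lemma 2.1.** *Suppose that (R) holds.*

*(a) For $t>0$, the matrix $\nabla_\theta h$ has full column rank on $\Omega_2(t)$.*

*(b) Let $P_j\to P$ be polynomials in $(x,y)$ of bounded degree, let $t_j\downarrow0$, and let $\theta_j$ be a critical point of $P_j$ on $\Omega_1(t_j)$. Then every limit point of $(\theta_j)$ with $g<0$ is C-stationary for $P$.*

*Proof.* The gradient of $y_iF_i$ is a positive multiple of $\nu_i\nabla F_i+(1-\nu_i)\nabla y_i$, where $\nu_i=y_i/(y_i+F_i)$. This proves (a), and it gives (3) for $P_j$ at $\theta_j$. The multipliers are bounded by (R) and the compactness of $[0,1]^m$. Passing to a subsequence proves (b). ∎

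For a convex polynomial $P$, let $L(P)$ be the subspace of vectors $\tau$ such that $P$ is constant on every line with direction $\tau$.

**Lemma 2.2.** *If a convex polynomial $P$ is constant on a segment with direction $\tau$, then $\tau\in L(P)$.*

*Proof.* The polynomial is constant on the line $z_0+\mathbb R\tau$ containing the segment. For any $z$,

$$
P(z+\kappa\tau)\le\tfrac12P(2z-z_0)+\tfrac12P(z_0+2\kappa\tau).
$$

The left side is convex in $\kappa$ and bounded above, so it is constant. ∎

## 3. Some definitions and properties

Fix integers $d\ge2$ and $r\ge0$, and set

$$
k_0=r+3,\qquad k=k_0+4d,\qquad \varepsilon=\frac{2^{-4d}}{100d},\qquad |a|_\mu=\sqrt{a^2+\mu}\quad(\mu\ge0).
$$

**Definition 3.1.** For $x\in\mathbb R$, define $a_i=a_i(x)$ by $a_0=x$ and

$$
\begin{aligned}
a_i&=|a_{i-1}|_\mu-2^{k-i},&&1\le i\le k,\\
a_{k+j}&=|a_{k+j-1}+\varepsilon a_{k_0+2j-1}|_\mu-\varepsilon|a_{k_0+2j-1}|_\mu,&&1\le j\le d.
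\end{aligned}\tag{4}
$$

For $(x,v)\in\mathbb R^2$, define $v_0=v$ and

$$
v_j=|v_{j-1}+\varepsilon a_{k_0+2d+2j-1}|_\mu-\varepsilon|a_{k_0+2d+2j-1}|_\mu,\qquad 1\le j\le d.\tag{5}
$$

Finally, put $b_i=a_i(x+v_d)$ for $0\le i\le k+d$, and

$$
q=b_{k+d}-a_{k+d},\qquad \Phi_\mu(x,v)=4|q|_\mu+2a_{k+d}+2b_{k+d}-3v.\tag{6}
$$

The first line of (4) folds the axis $k$ times. The remaining steps of (4) and (5) multiply a small quantity by a sign, since

$$
|w+\varepsilon a|-\varepsilon|a|=w\operatorname{sgn}a\qquad\text{when }|w|<\varepsilon|a|.\tag{7}
$$

The subtracted absolute values in (4) and (5) already occur in the first line of (4). The list of arguments of $|\cdot|_\mu$ therefore has

$$
m=2(k+d)+d+1=11d+2r+7
$$

entries. Call them $\omega_1,\dots,\omega_m$, with $\omega_m=q$.

For $\delta\in[-1,1]^m$, differentiate (4)–(6) formally by the rule $\mathrm d|\omega_i|_\mu=\delta_i\,\mathrm d\omega_i$. Write the result as $\Phi_x\,\mathrm dx+\Phi_v\,\mathrm dv$. For $\mu>0$, the true derivative corresponds to $\delta_i=\omega_i/|\omega_i|_\mu$.

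**Lemma 3.2.** *For every $\delta\in[-1,1]^m$ we have $\max(|\Phi_x|,|\Phi_v|)\ge1/3$. If $\delta_m\le0$, then $\Phi_v\le-1/2$.*

*Proof.* For $i\le k$, the coefficient of $\mathrm dx$ in $\mathrm da_i$ has modulus at most $1$. Each further step of (4) or (5) increases the modulus of the coefficient of $\mathrm dx$ by at most $2\varepsilon$, and $2d\varepsilon\le0.01$. Hence

$$
\mathrm da_{k+d}=\gamma_1\,\mathrm dx,\qquad \mathrm db_{k+d}=\gamma_2(\mathrm dx+\mathrm dv_d),\qquad \mathrm dv_d=\gamma_3\,\mathrm dv+\gamma_4\,\mathrm dx,
$$

with $|\gamma_1|,|\gamma_2|\le1.01$, $|\gamma_3|\le1$ and $|\gamma_4|\le0.01$. Putting $\gamma=(2+4\delta_m)\gamma_2$, we get

$$
\Phi_v=\gamma\gamma_3-3,\qquad \Phi_x=(2-4\delta_m)\gamma_1+\gamma(1+\gamma_4).
$$

If $|\gamma|\le5/2$, then $\Phi_v\le-1/2$. This case includes $\delta_m\le0$. If $|\gamma|>5/2$, then $\delta_m>0$, so $|\Phi_x|\ge2.5\cdot0.99-2\cdot1.01>1/3$. ∎

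We now turn the equation $\Phi_\mu=0$ into an equilibrium constraint. Replace each $|\omega_i|_\mu$ by an independent variable $A_i$, and define

$$
v=(4A_m+2a_{k+d}+2b_{k+d})/3.\tag{8}
$$

All the $a_i,b_i,v_j,\omega_i$ then become affine functions of $(x,A)\in\mathbb R^{1+m}$. For a constant $\mu_0>0$, to be chosen in Theorem 4.3, put

$$
y=A+\omega,\qquad F=(A-\omega)/\mu_0.\tag{9}
$$

Let $g\le0$ consist of the four affine inequalities

$$
|x|\le\bar x:=2^k-4,\qquad |v|\le3.
$$

Let $\Gamma_\mu$ be the zero set of $\Phi_\mu$ in this rectangle.

**Lemma 3.3.** *The map $(x,A)\mapsto(x,y)$ is an affine bijection, so $F$ is an affine function of $(x,y)$. Condition (R) holds. For $t\in[0,1]$, the map $\theta\mapsto(x,v)$ is a homeomorphism of $\Omega_2(t)$ onto $\Gamma_{\mu_0t}$, and its inverse is smooth when $t>0$.*

*Proof.* Consider the $m$ linear equations $\mathrm dA_i=\delta_i\,\mathrm d\omega_i$. A solution is determined recursively by $(\mathrm dx,\mathrm dv)$, and (8) imposes $\Phi_x\,\mathrm dx+\Phi_v\,\mathrm dv=0$. By Lemma 3.2, the solution space has dimension at most one. Hence the forms $\mathrm dA_i-\delta_i\,\mathrm d\omega_i$ are independent.

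For $\delta=-e$ these forms are the $\mathrm dy_i$, and $\Phi_v\ne0$. So $\mathrm dx=0$ and $\mathrm dy=0$ imply $\mathrm dA=0$, which proves the first claim. Condition (R) follows from

$$
2(\mathrm dA_i-\delta_i\,\mathrm d\omega_i)=(1+\delta_i)\mu_0\,\mathrm dF_i+(1-\delta_i)\,\mathrm dy_i.
$$

Finally, the conditions $y_i\ge0$, $F_i\ge0$, $y_iF_i=t$ are equivalent to $A_i=|\omega_i|_{\mu_0t}$. The inverse map is thus given by Definition 3.1. ∎

**Lemma 3.4.** *There is $\mu_1>0$ with the following properties.*

*(a) For $0\le\mu\le\mu_1$, the set $\Gamma_\mu$ misses the sides $|v|=3$. It meets each line $x=x_0$, where $x_0$ is an even integer with $|x_0|\le\bar x$, exactly once.*

*(b) For $0<\mu\le\mu_1$, the set $\Gamma_\mu$ is a smooth arc from $x=-\bar x$ to $x=\bar x$. When oriented by $(-\Phi_v,\Phi_x)$, it crosses these lines transversally from left to right.*

*(c) The set $\Gamma_0\cap\{|x|<\bar x\}$ is connected.*

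*Proof.* (a) Let $D(x)$ be the distance from $x$ to the odd integers. For $\mu=0$ and $|x|\le2^k$, we have $|a_i|\le2^{k-i}$ for $i\le k$, and $|a_k|=D(x)$. Each of the last $d$ steps of (4), and each step of (5), differs from taking an absolute value by at most $2\varepsilon\,2^{4d-1}=1/(100d)$. Therefore

$$
|a_{k+d}-D(x)|\le0.01,\qquad \big|v_d-|v|\big|\le0.01.
$$

On the rectangle we have $|x+v_d|\le2^k$, so $b_{k+d}$ is within $0.02$ of $D(x+|v|)$. Put

$$
\tilde q=D(x+|v|)-D(x),\qquad \Psi=4|\tilde q|+2D(x)+2D(x+|v|)-3v.
$$

All functions in Definition 3.1 converge uniformly as $\mu\to0$. For small $\mu$ we therefore have, on the rectangle,

$$
|q-\tilde q|\le0.04,\qquad |\Phi_\mu-\Psi|\le0.2.
$$

Since $0\le\Psi+3v\le6$, the function $\Phi_\mu$ is positive at $v=-3$ and negative at $v=3$.

On the line $x=x_0$ we have $\Psi=6-2D(x_0+|v|)-3v$. This function has slope at most $-1$ and vanishes at $v=1.6$. So all zeros of $\Phi_\mu(x_0,\cdot)$ in $[-3,3]$ lie in $[1.4,1.8]$. On that interval $q\le-0.16$, and $\Phi_\mu$ has slope at most $-1/2$ in $v$ by Lemma 3.2. This proves (a).

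(b) The smooth field $\nabla\Phi_\mu/\|\nabla\Phi_\mu\|^2$ has norm at most $3$ on $\mathbb R^2$. Following it from $(x,v)$ for time $-\Phi_\mu(x,v)$ retracts the plane onto the zero set of $\Phi_\mu$. This retraction moves $(x,v)$ by at most $3|\Phi_\mu(x,v)|$. In particular, the whole zero set is a connected smooth curve.

By (a) and its proof, $\Gamma_\mu$ is a compact one-dimensional manifold with exactly two boundary points. A closed component would be a proper component of the whole zero set, which is impossible. So $\Gamma_\mu$ is an arc. At the crossings we have $-\Phi_v>0$.

(c) By uniform convergence, limits of points of $\Gamma_\mu$ lie in $\Gamma_0$. Conversely, every point of $\Gamma_0$ is such a limit. This follows from the retraction if $|x|<\bar x$, and from (a) if $|x|=\bar x$. Thus $\Gamma_0$ is a Hausdorff limit of arcs and is connected.

Near each of its two points with $|x|=\bar x$, the function $\Phi_0$ decreases strictly in $v$. There $\Gamma_0$ is the graph of a continuous function of $x$ ending at that point. Deleting these two ends preserves connectedness. ∎

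From now on we use the following $m+1$ affine functions, collected in a vector $z$:

$$
\sigma_i=\tfrac12(b_i+a_i),\quad \pi_i=\tfrac12(b_i-a_i)\quad(0\le i\le k+d),\qquad v_j\quad(0\le j<d).
$$

They form a coordinate system, because $(x,A)$ can be recovered from them by (4), (5), (8) and $v_d=2\pi_0$. We write $\tau$ for the tangent $(-\Phi_v,\Phi_x)$ carried over to these coordinates.

**Definition 3.5.** For $\zeta\in\{\pm1\}^k$, put $\zeta_0=1$ and $x_\zeta=\sum_{i=1}^k2^{k-i}\zeta_i$. A *block* $B$ is a set of such vectors in which $\zeta_1,\dots,\zeta_{k_0}$ are fixed and the remaining signs

$$
\xi_i=\zeta_{k_0+i},\qquad 1\le i\le4d,
$$

are free. We also put

$$
s_i=\zeta_i\ \ (0\le i\le k),\qquad s_{k+j}=\xi_1\cdots\xi_{2j}\,\xi_{4d},\qquad \chi_j=\xi_{2d+1}\cdots\xi_{2d+2j}\ \ (1\le j\le d),
$$

and $\chi_0=1$, $\chi=\chi_d$, $\eta=s_{k+d}$.

The numbers $x_\zeta$, $\zeta\in B$, are the odd integers in an open interval $J_B$ of length $2^{4d+1}$ with even endpoints. The closures of these $2^{k_0}$ intervals tile $[-2^k,2^k]$. All but the two outermost lie in $(-\bar x,\bar x)$, and we call the corresponding blocks *inner*.

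**Lemma 3.6.** *The point $(x_\zeta,0)$ is a zero of $\Phi_0$. On each block, its coordinate vector $z_\zeta$ is a polynomial of degree at most two in $\xi$.*

*Near this point, the zero set consists of the point and two open segments: $S(\zeta,7)$ in $v<0$ and $S(\zeta,-1)$ in $v>0$. No $\omega_i$ vanishes on these segments. On $S(\zeta,\rho)$, the tangent $\tau=\tau(\zeta,\rho)$ has the components*

$$
\sigma_i:\ \rho s_i,\qquad \pi_i:\ 2\eta\chi s_i,\qquad v_j:\ 4\eta\chi_j.\tag{10}
$$

*Proof.* By induction,

$$
a_i(x_\zeta)=\zeta_i\sum_{l>i}2^{k-l}\zeta_l\quad(i\le k),\qquad \operatorname{sgn}a_i(x_\zeta)=\zeta_i\zeta_{i+1}\quad(i<k).\tag{11}
$$

At $(x_\zeta,0)$ it follows that $a_k=\dots=a_{k+d}=0$, $v_j=0$ and $b_i=a_i$. This proves the first two assertions.

At this point $q$ is the only $\omega_i$ that vanishes. By (7) and (11), in a neighbourhood of it,

$$
a_i=a_i(x_\zeta)+s_i(x-x_\zeta),\qquad v_j=\chi_jv,\qquad b_i=a_i+s_i\chi v.
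$$

Hence $q=\eta\chi v$ and

$$
\Phi_0=4|v|+4\eta(x-x_\zeta)+(2\eta\chi-3)v.
$$

For $v\ne0$ we get $(-\Phi_v,\Phi_x)=(\rho-2\eta\chi,\,4\eta)$, where $\rho=3-4\operatorname{sgn}v$. Substitution gives (10). ∎

## 4. Main results

**Lemma 4.1.** *For every polynomial $P(z)$ of degree at most $d$ and every block $B$,*

$$
\sum_{\zeta\in B}\nabla P(z_\zeta)^T\big(7\tau(\zeta,-1)+\tau(\zeta,7)\big)=0.\tag{12}
$$

*Proof.* By (10), the $\sigma$-components of $7\tau(\zeta,-1)+\tau(\zeta,7)$ vanish. The other components are constant multiples of $\eta\chi s_i$ and $\eta\chi_j$. Reduce these monomials by $\xi_i^2=1$, and note that $\eta\chi=\xi_1\cdots\xi_{4d-1}$. Then:

- $\eta\chi s_i$ has degree at least $4d-2$ for $i\le k$;
- $\eta\chi s_{k+j}=\xi_{2j+1}\cdots\xi_{4d}$ for $1\le j\le d$;
- $\eta\chi_j$ contains $\xi_1\cdots\xi_{2d}$.

So each has degree at least $2d$. By Lemma 3.6, the components of $\nabla P(z_\zeta)$ have degree at most $2d-2$ in $\xi$. Distinct reduced monomials are orthogonal on $\{\pm1\}^{4d}$, and (12) follows. ∎

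We say that $P$ *turns* in $B$ if $\nabla P^T\tau$ takes both a positive and a negative value on the union of the segments $S(\zeta,\rho)$ with $\zeta\in B$.

**Lemma 4.2.** *A nonconstant convex polynomial $P(z)$ of degree at most $d$ turns in at least half of the blocks.*

*Proof.* For a block $B$, define the subspace

$$
W_B=\{z:\ \sigma_i=\zeta_i\sigma_0,\ \pi_i=\zeta_i\pi_0\ \text{ for }1\le i\le k_0\}.
$$

It contains $\tau(\zeta,\rho)$ for all $\zeta\in B$. By (11), one translate of it contains all the points $z_\zeta$, $\zeta\in B$.

Suppose that $P$ does not turn in $B$. We show in three steps that $W_B\subset L(P)$.

(i) For some $\iota\in\{\pm1\}$ we have $\iota\nabla P^T\tau\ge0$ on all segments of $B$. The weights in (12) are positive, so

$$
\nabla P(z_\zeta)^T\tau(\zeta,\rho)=0\qquad(\zeta\in B,\ \rho\in\{-1,7\}).\tag{13}
$$

Put $\tau_\zeta=\tau(\zeta,3+4\iota\eta)$. On the corresponding segment $\operatorname{sgn}v=-\iota\eta$, while the $v$-component of $\tau_\zeta$ is $4\eta$. The segment therefore consists of the points $z_\zeta-\iota\kappa\tau_\zeta$ with small $\kappa>0$.

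The function $\kappa\mapsto P(z_\zeta-\iota\kappa\tau_\zeta)$ is convex, has derivative zero at $0$, and is nonincreasing for small $\kappa>0$. So it is constant there. Lemma 2.2 gives $\tau_\zeta\in L(P)$.

(ii) We determine the span of the vectors $\tau_\zeta$. Let $\mathcal I=\{0\}\cup\{k_0+1,\dots,k+d\}$. A linear form on $W_B$ can be written uniquely as

$$
\sum_{i\in\mathcal I}(c_i\sigma_i+c_i'\pi_i)+\sum_{j<d}c_j''v_j.
$$

It vanishes on all the $\tau_\zeta$ if and only if, for all $\xi$,

$$
(3+4\iota\eta)\sum_{i\in\mathcal I}c_is_i+2\eta\chi\sum_{i\in\mathcal I}c_i's_i+4\eta\sum_{j<d}c_j''\chi_j=0.\tag{14}
$$

The $s_i$, $i\in\mathcal I$, are distinct monomials in $\xi$, and all except $s_0=1$ have odd degree. We compare the monomials in (14).

- By parity of degree, $s_i=\eta s_{i'}$ is possible only for $\{i,i'\}=\{0,k+d\}$.
- The monomials $s_i$ and $\eta s_i$ contain at most one of $\xi_{2d+1},\dots,\xi_{4d-1}$. The monomials $\eta\chi s_i$, and $\eta\chi_j$ with $1\le j<d$, contain at least two of them, since $d\ge2$.
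- We have $\eta\chi s_i\ne\eta\chi_j$ for $j<d$, because $\chi\chi_j$ has positive even degree.

So only $c_0$, $c_{k+d}$ and $c_0''$ can be nonzero, and (14) reduces to

$$
3c_0+4\iota c_{k+d}=0,\qquad 4\iota c_0+3c_{k+d}+4c_0''=0.
$$

Thus the $\tau_\zeta$ span the kernel in $W_B$ of

$$
\ell=16\sigma_0-12\iota\sigma_{k+d}-7\iota v_0.
$$

(iii) By (i) and (ii), on the translate of $W_B$ through the points $z_\zeta$ we have $P=\varphi\circ\ell$, where $\varphi$ is a convex polynomial of one variable. Moreover,

$$
\ell\big(\tau(\zeta,7)-\tau(\zeta,-1)\big)=8(16-12\iota\eta)\ne0.
$$

So (13) shows that $\varphi'$ vanishes at every value $\ell(z_\zeta)=16x_\zeta$. A convex polynomial of one variable with two distinct critical points is constant. By Lemma 2.2, $W_B\subset L(P)$.

It remains to count such blocks. Since $P$ is nonconstant, some nonzero linear form vanishes on $L(P)$. If this form vanishes on any $W_B$, it has the shape $\sum_{i\le k_0}(c_i\sigma_i+c_i'\pi_i)$. It then vanishes on $W_B$ exactly when

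$$
\sum_{i\le k_0}c_i\zeta_i=\sum_{i\le k_0}c_i'\zeta_i=0.
$$

These equations force $(c_i,c_i')\ne0$ for some $i\ge1$. Of two blocks that differ only in this $\zeta_i$, at most one can satisfy them. ∎

**Theorem 4.3.** *Let $d\ge2$ and $r\ge0$ be integers, let $n=1$, and let $m=11d+2r+7$. There are affine $F,G,g$ with rational coefficients that satisfy (A1)–(A4) and (R) and have the following property. For every $t\in(0,1]$, the set $\Omega_2(t)$ is a smooth compact arc, and every convex polynomial $P(\theta)$ of degree at most $d$ has at least $2^r$ local minimizers on $\Omega_1(t)$.*

*Proof.* Let $\mathcal P$ be the compact set of convex polynomials in $z$ of degree at most $d$ with zero constant term and with coefficient vector of norm one. Fix $P_0\in\mathcal P$. By Lemma 4.2, it turns in at least $2^{k_0-1}-2=2^{r+2}-2$ inner blocks. In each of them, choose two points of the segments at which $\nabla P_0^T\tau$ has opposite strict signs.

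At these finitely many points no $\omega_i$ vanishes and $\Phi_x\ne0$. Near them, the functions of Definition 3.1 are smooth in $(x,v,\mu)$. By the implicit function theorem, $\Gamma_\mu$ has nearby points with nearby tangents for small $\mu$. The signs therefore persist for all small $\mu$ and all $P$ near $P_0$.

A finite cover of $\mathcal P$ now gives a rational $\mu_0\in(0,\mu_1]$ with the following property. For every $P\in\mathcal P$ and $0<\mu\le\mu_0$, there are $2^{r+2}-2$ inner blocks $B$ such that $\nabla P^T\tau$ takes both strict signs on $\Gamma_\mu\cap\{x\in J_B\}$.

By Lemma 3.4, the arc $\Gamma_\mu$ passes through the strips $\{x\in J_B\}$ one after another. Group the selected blocks into consecutive pairs. In the first block of a pair take a point where the derivative of $P$ is negative. In the second take a point where it is positive. The minimum of $P$ over the subarc between these points is attained in its interior. Different pairs give disjoint subarcs, so $P$ has at least $2^{r+1}-1\ge2^r$ local minimizers.

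Use this $\mu_0$ in (9), and take an integer $K$ with $K^2>\|M\|$. On the affine space $F=Ku$, the point $\theta$ is an affine function of $z$. A convex polynomial in $\theta$ of degree at most $d$ is therefore either constant on this space or a positive multiple of a member of $\mathcal P$ plus a constant. In the first case every point is a minimizer. In the second case the count above applies with $\mu=\mu_0t$.

It remains to check the assumptions. Conditions (A1) and (A2) hold by the choice of $G$, and (R) holds by Lemma 3.3. By Lemma 3.4, the constraints $|v|\le3$ are never active, and the arc is transversal to $x=\pm\bar x$. Together with Lemma 2.1(a), this gives (A3). Lemmas 3.3 and 3.4 give (A4). ∎

For the unsmoothed problem, convexity can be dropped if we count C-stationary points.

**Theorem 4.4.** *For the constraints of Theorem 4.3, every polynomial $P(x,y)$ of degree at most $d$ has at least $2^r$ C-stationary points on $E$.*

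*Proof.* Write $P$ in the coordinates $z$. By adding small linear functions, choose $P_j\to P$ such that $\nabla P_j(z_\zeta)^T\tau(\zeta,7)\ne0$ for all $\zeta$. By (12), each $P_j$ turns in every block.

As in the preceding proof, the signs persist under slight smoothing. So there are $t_j\downarrow0$ such that $P_j$ has a critical point on $\Omega_1(t_j)$ in the strip of every inner block. By Lemma 2.1(b), the closure of each of these $2^{r+3}-2$ strips contains a C-stationary point of $P$. A point lies in at most two closed strips, and the claim follows. ∎

## 5. The start system and examples

**Corollary 5.1.** *Take the constraints of Theorem 4.3 with $r\ge1$.*

*(a) For every symmetric positive definite $Q$ and every $\theta^{(0)}$, system (2) has at least $2^r$ solutions $\theta\in\Omega_1(1)$. The same holds if $Q(\theta-\theta^{(0)})$ is replaced by the gradient of any convex polynomial of degree at most $d$.*

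*(b) In every affine coordinate system, each $\theta^{(0)}\in\Omega_1(1)$ lies in the affine normal space at another point of $\Omega_1(1)$. Hence (A5) fails, and the reference-point condition of [9] fails for every reference point.*

*(c) Suppose that the objectives $f_i$ are convex polynomials of degree at most $d$. For every $t\in(0,1]$ and every weight vector $\lambda\ge0$ with $\sum_i\lambda_i=1$, the smoothed problem has at least $2^r$ K-K-T points with that weight.*

*Proof.* By (A3), a local minimizer of $P$ on $\Omega_1(t)$ satisfies $\nabla P+\nabla_\theta h\,\beta=0$ for some $\beta$. This gives (a), where (2) corresponds to $P=\frac12(\theta-\theta^{(0)})^TQ(\theta-\theta^{(0)})$. For a change of coordinates with linear part $T$, part (b) is the case $Q=T^TT$ of (a). For (c), take $P=\lambda^Tf$. ∎

**Example 5.1.** Take $d=2$. For every odd $m\ge31$ there are affine constraints satisfying (A1)–(A4) and (R) for which (2) has at least $2^{(m-29)/2}$ solutions, whatever the inner product and the initial point.

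**Example 5.2.** Take $r=d\ge2$, so that $m=13d+7$. Every convex polynomial of degree at most $(m-7)/13$ then has at least $2^{(m-7)/13}$ local minimizers on $\Omega_1(1)$.

**Remark 1.** The exponent has the right order. For affine constraints with $n=1$ satisfying (A3), the critical points of $P$ solve the $m$ quadratic equations $y_iF_i=t$ and one determinantal equation of degree at most $m+d-1$. By Bézout's inequality, at most $(m+d-1)2^m$ of them are nondegenerate. For fixed $Q$ and almost every $\theta^{(0)}$ in the ambient space, all solutions of (2) are nondegenerate [5, §6].

**Remark 2.** Some restriction on the start term is necessary. Let $C(\theta)$ be the vector of signed maximal minors of $\nabla_\theta h$. It is a nonzero tangent to $\Omega_2(1)$ and has degree at most $m$. In our examples, the start term $x\,C(\theta)$ gives exactly one solution, because the arc meets $x=0$ once.

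The next statement shows that the lower bound needs a nonmonotone follower. Its proof is in the spirit of Minty's parametrization of monotone graphs [7].

**Proposition 5.2.** *Let $n$ be arbitrary. Suppose that (R) holds and that $M+M^T$ is positive semidefinite. Then there is a symmetric positive definite $Q$ such that, for every $\theta^{(0)}\in\Omega_1(1)$, the only solution of (2) in $\Omega_1(1)$ is $\theta^{(0)}$.*

*Proof.* All chords and tangent vectors of $\Omega_1(1)$ lie in the closed cone

$$
\mathcal K=\{(x,y,u):\ Ku=Nx+My,\ \ y_iu_i\le0\text{ for all }i\}.
$$

Put $\Pi(x,y,u)=x-N^Ty$. If $(x,y,u)\in\mathcal K\cap\ker\Pi$, then

$$
0\ge Ky^Tu=\|N^Ty\|^2+y^TMy.
$$

Hence $x=N^Ty=0$, $M^Ty=-My=-Ku$, and $y_iu_i=0$ for all $i$. The combination of the gradients of the $F_i$ with coefficients $y_i$ and of the follower's coordinate functions with coefficients $Ku_i$ is thus $(N^Ty,\,M^Ty+Ku)=0$. For each $i$, at most one of the two coefficients is nonzero. So (R) gives $y=u=0$.

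By compactness, there is $c>0$ such that $\|\Delta\|\le c\|\Pi\Delta\|$ for all $\Delta\in\mathcal K$. Let $Q=\Pi^T\Pi+I/(2c^2)$, and let $\theta\in\Omega_1(1)$ differ from $\theta^{(0)}$. The map $\Pi$ is bijective on the $n$-dimensional tangent space at $\theta$. So some tangent vector $\tau$ satisfies $\Pi\tau=\Pi(\theta-\theta^{(0)})$, and then

$$
\tau^TQ(\theta-\theta^{(0)})\ge\tfrac12\|\Pi(\theta-\theta^{(0)})\|^2>0.
$$

Therefore $\theta$ does not solve (2). ∎

## 6. Conclusion

Under the rank condition (R), one linear change of variables makes the start system of [12] uniquely solvable for monotone affine followers. For general affine followers it can keep exponentially many solutions, although (A1)–(A4) hold and the smoothed feasible set is an arc. This happens simultaneously for all inner products, all initial points, and all gradients of convex polynomials up to a degree proportional to $m$. A convergence proof that covers these examples must therefore allow many start solutions or use a different kind of start term.

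We do not claim that the homotopy path itself fails on these examples. The constant $\mu_0$ comes from compactness, so our bounds are in terms of the dimension and not the bit size. Two questions remain open. The first is the optimal base of the exponential for fixed $d$, which lies between $\sqrt2$ and $2$. The second is whether an exponential bound on critical points at $t=1$ holds uniformly for nonconvex polynomials.

## References

[1] D. Dorsch, H. Th. Jongen, J.-J. Rückmann and V. Shikhman, On the local representation of piecewise smooth equations as a Lipschitz manifold, *J. Math. Anal. Appl.*, 411 (2014), 916–930.

[2] G. C. Feng, Z. H. Lin and B. Yu, Existence of an interior pathway to a Karush–Kuhn–Tucker point of a nonconvex programming problem, *Nonlinear Analysis*, 32 (1998), 761–768.

[3] A. Griewank, J.-U. Bernt, M. Radons and T. Streubel, Solving piecewise linear systems in abs-normal form, *Linear Algebra Appl.*, 471 (2015), 500–530.

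[4] H. Th. Jongen, J.-J. Rückmann and V. Shikhman, On stability of the feasible set of a mathematical problem with complementarity problems, *SIAM J. Optim.*, 20 (2009), 1171–1184.

[5] J. Milnor, *Morse Theory*, Princeton University Press, Princeton, 1963.

[6] M. Minsky and S. Papert, *Perceptrons*, MIT Press, Cambridge, MA, 1969.

[7] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, 29 (1962), 341–346.

[8] K. G. Murty, Computational complexity of parametric linear programming, *Math. Programming*, 19 (1980), 213–219.

[9] O. Ogunleye, G. Yao, J. Zhang and M. Bui, A homotopy continuation framework for constrained multiobjective optimization, preprint, arXiv:2605.00003, 2026.

[10] W. Song and G. M. Yao, Homotopy method for a general multiobjective programming problem, *J. Optim. Theory Appl.*, 138 (2008), 139–153.

[11] M. Telgarsky, Benefits of depth in neural networks, *Proceedings of the 29th Conference on Learning Theory* (2016), 1517–1539.

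[12] C. Zhang, S. Zhang and Q. Liu, Homotopy method for a class of multiobjective optimization problems with equilibrium constraints, *J. Ind. Manag. Optim.*, 13 (2017), 81–92.
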